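# A Short Proof of the Localized Bounds for Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolstikhin, Blanchard and Kloft (2014) proved localized excess risk bounds for transductive learning. They derived these from two concentration inequalities for suprema of empirical processes under sampling without replacement. We give short, self-contained proofs of the risk bounds and of both inequalities. The inequalities keep their exact constants, and the constants in the risk bounds decrease. The proofs use no entropy, no logarithmic Sobolev inequality and no earlier concentration theorem for suprema. Each inequality is reduced to an elementary estimate for one random variable, and peeling is replaced by one integral.

## 1 Introduction

Fast rates in learning theory usually have two ingredients. One is a concentration inequality for the supremum of an empirical process that is sensitive to variance. The other is localization, which applies that inequality to the low-variance part of a class (Massart, 2000; Bartlett et al., 2005). In transductive learning the training set is drawn without replacement from a finite population, so inequalities for independent samples do not apply directly.

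Tolstikhin, Blanchard and Kloft (2014), cited below as TBK, supplied both ingredients. Their main result is a localized excess risk bound (their Theorem 11, with a variant in Theorem 12). It rests on a sub-Gaussian and a Talagrand-type inequality (their Theorems 1 and 2). Those in turn rest on two substantial results: Bobkov's modified logarithmic Sobolev inequality on slices of the cube, and Bousquet's version of Talagrand's inequality.

This paper proves all four theorems from first principles. Besides calculus, we use only the inequalities of Jensen, Cauchy–Schwarz, Markov and Cantelli. The main observation is that *two independent* samples without replacement, once their differences are paired at random, are described by independent fair coins.

## 2 The Transductive Setting and Known Results

Let $\mathbf X_N$ be a set of $N$ points with fixed labels. A hypothesis $h\in\mathcal H$ has loss $\ell_h(X)\in[0,1]$ at the point $X$. The training set $\mathbf X_m$ is a uniformly random subset of size $m$. The other $u=N-m$ points form the test set $\mathbf X_u$.

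Write $Ef$, $\hat E_mf$ and $E_uf$ for the averages of $f$ over $\mathbf X_N$, $\mathbf X_m$ and $\mathbf X_u$, and put
$$L_N(h)=E\ell_h,\qquad \hat L_m(h)=\hat E_m\ell_h,\qquad L_u(h)=E_u\ell_h .$$
Let $\hat h_m$ minimize $\hat L_m$ over $\mathcal H$. We want to bound its excess risk on the whole population, and also its excess risk on the test set,
$$\mathcal E_u(\hat h_m)=L_u(\hat h_m)-\inf_{h\in\mathcal H}L_u(h).$$

### 2.1 Earlier Proofs and Related Work

Much of the later work follows the entropy route of TBK. Sambale and Sinulis (2020) treat convex functions on the multislice. Polaczyk (2023) and Yang (2026) prove Bennett and Bernstein bounds centered at the without-replacement mean, with large constants, and Yang combines such a bound with peeling. All three start from a modified logarithmic Sobolev inequality.

There are two other routes. Samson (2017, Theorem 1.4) proves a transport-entropy inequality on the slice by projecting one for the symmetric group. It gives both tails of Theorem 1 below, with $N$ in place of $N+2$. Maillard and Saumard (2026) use exchangeable pairs and the convergence of transposition walks. These papers also contain results that we do not recover.

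Our proofs borrow the following ideas.

- Lemma 7 is the tensorization argument for Maurey's (1991) property $(\tau)$, written for maxima. Together with Lemma 8 it gives a form of Talagrand's (1988) inequality on the cube. Samson (2007) applied Maurey's approach to suprema of independent sums, and is the closest precedent in method for our proof of Theorem 2.
- Panchenko (2003) compares two independent samples and applies Talagrand's cube inequality to swaps between them, in the i.i.d. setting. Swaps within pairs are also used for permutation tests (Kim et al., 2022).
- The variance estimate in Lemma 9 is akin to the one behind Bousquet's (2002) inequality; see Boucheron et al. (2013, Chapters 11–12).
- The comparison of the two sampling schemes is due to Hoeffding (1963). For coupling proofs like the one we include, see Luh and Pippenger (2014) and Ben-Hamou et al. (2018).
- Rescaling a class by second moments is standard (Massart, 2000; Bartlett et al., 2005). Our integral is a continuous form of their peeling sum.

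Our contribution is the pairing argument for Theorem 1 and the particular one-variable estimates, Lemmas 8 and 9, which give the exact constants.

## 3 Concentration Inequalities for Sampling Without Replacement

Let $\mathcal C$ be a set of $N$ points and let $1\le m\le N$. Let $X_1,\dots,X_m$ be independent and uniform on $\mathcal C$, and let $S$ be a uniformly random $m$-element subset of $\mathcal C$. Let $\mathcal F$ be a class of functions $f:\mathcal C\to[-1,1]$ with $\mathbb E f(X_1)=0$. Define
$$\sigma^2=\sup_{f\in\mathcal F}\mathbb E f(X_1)^2,\qquad Q_m=\sup_{f\in\mathcal F}\sum_{i=1}^m f(X_i),\qquad Q'_m=\sup_{f\in\mathcal F}\sum_{c\in S}f(c).$$
If $\sigma=0$, both suprema vanish. We therefore assume $\sigma>0$, which forces $N\ge2$.

### 3.1 The Two Inequalities

**Theorem 1** (Sub-Gaussian inequality; TBK, Theorem 1). *For every $\epsilon\ge0$,*
$$\mathbb P\{Q'_m-\mathbb EQ'_m\ge\epsilon\}\le\exp\Big(-\frac{(N+2)\epsilon^2}{8N^2\sigma^2}\Big),\tag{1}$$
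*and $\mathbb P\{\mathbb EQ'_m-Q'_m\ge\epsilon\}$ obeys the same bound. For every $t\ge0$, with probability greater than $1-e^{-t}$,*
$$Q'_m\le\mathbb EQ'_m+2\sqrt{2N\sigma^2t}.\tag{2}$$

**Theorem 2** (Talagrand-type inequality; TBK, Theorem 2). *Let $v=m\sigma^2+2\mathbb EQ_m$ and $\eta(x)=(1+x)\log(1+x)-x$. For every $\epsilon\ge0$,*
$$\mathbb P\{Q'_m-\mathbb EQ_m\ge\epsilon\}\le e^{-v\eta(\epsilon/v)}\le\exp\Big(-\frac{\epsilon^2}{2v+2\epsilon/3}\Big).\tag{3}$$
*For every $t\ge0$, with probability greater than $1-e^{-t}$,*
$$Q'_m\le\mathbb EQ_m+\sqrt{2vt}+t/3.\tag{4}$$

### 3.2 Discussion

Our proof of Theorem 1 treats both tails at once. The lower tail needs attention because TBK bound only the *downward* increments of the supremum and then use that bound for Laplace parameters of both signs. For a negative parameter, their argument would need the *upward* increments. The proof below shows that the lower tail holds as they stated it.

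TBK deduce Theorem 2 by quoting Bousquet's inequality. Here Lemmas 7 and 9 prove that inequality, with its exact constants, for the finite spaces we need.

### 3.3 Outline of the Proofs

Both proofs bound the arithmetic mean of one exponentiated maximum by the harmonic or geometric mean of another. These two means are concave, so such bounds pass from one variable to sums of independent variables (Lemma 7).

For Theorem 1 the one variable is a fair coin, and the estimate comes down to $(1-p)^3\ge0$ for $p\le 1$ (Lemma 8). To produce the coins, we take an independent copy $S'$ of $S$ and pair $S\setminus S'$ with $S'\setminus S$.

For Theorem 2 the one variable is $X_i$, and the estimate comes from multiplying two nonnegative quantities (Lemma 9). Full proofs are in Appendix A.

## 4 Excess Risk Bounds via Localized Complexities

We work under the assumptions of TBK.

**Assumptions 3.** The loss takes values in $[0,1]$, and some $h_N^*\in\mathcal H$ minimizes $L_N$. There is $B>0$ such that $Ef^2\le B\,Ef$ for every $f$ in $\mathcal F^*=\{\ell_h-\ell_{h_N^*}:h\in\mathcal H\}$.

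A function $\psi:[0,\infty)\to[0,\infty)$ is *sub-root* if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing for $r>0$. Below, $\psi_m$ is a sub-root function with fixed point $r_m^*>0$. The next theorem is the main result.

**Theorem 4** (cf. TBK, Theorem 11). *Suppose that Assumptions 3 hold and that, for all $r>0$,*
$$B\,\mathbb E\sup_{f\in\mathcal F^*:\,Ef^2\le r}(Ef-\hat E_mf)\le\psi_m(r).\tag{5}$$
*Then for every $t>0$, with probability greater than $1-e^{-t}$,*
$$L_N(\hat h_m)-L_N(h_N^*)\le 9\,\frac{r_m^*}{B}+16\,Bt\,\frac{N}{m^2}.$$

TBK state this with $51$ and $17$ in place of $9$ and $16$. Using Theorem 2 instead of Theorem 1 gives a bound suited to $m\ll N$.

**Theorem 5** (cf. TBK, Theorem 12). *Suppose that Assumptions 3 hold. Suppose that (5) holds with $\hat E_mf$ replaced by $\frac1m\sum_{i=1}^mf(\xi_i)$, where the $\xi_i$ are independent and uniform on $\mathbf X_N$. Then for every $t>0$, with probability greater than $1-e^{-t}$,*
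$$L_N(\hat h_m)-L_N(h_N^*)\le 33\,\frac{r_m^*}{B}+\frac{t(16+12B)}{3m}.$$

Here TBK have $901$ and $25$ in place of $33$ and $12$.

**Outline of the proof.** Multiply each $f\in\mathcal F^*$ by $r/\max(r,Ef^2)$, so that all variances are at most $r$. Writing this factor as an integral bounds the expected supremum of the rescaled process by $2\sqrt{rr_m^*}/B$. For a suitable $r$, one use of (2) or (4) puts the supremum below $r/B$. That forces the excess risk below $r/B$. The details are in Appendix B.

The bounds on the test set follow.

**Corollary 6** (cf. TBK, Corollaries 13 and 14). *Suppose that the hypotheses of Theorem 4, or those of Theorem 5, hold for both sample sizes $m$ and $u$. Let $\rho_m$ and $\rho_u$ be the corresponding right-hand sides. Then with probability greater than $1-2e^{-t}$,*
$$\mathcal E_u(\hat h_m)\le\frac Nu\,\rho_m+\rho_u .$$

The versions in TBK have the larger constants above and an extra factor $N/m$ on the second term.

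## 5 Conclusion

The localized bounds of TBK need no functional inequality on the slice or the symmetric group. Theorem 4 follows from a two-point inequality, the concavity of the harmonic mean, a random pairing and one integral. The same scheme with the geometric mean gives Bousquet's inequality, and hence Theorems 2 and 5. We do not know whether it can give Theorem 2, with the same constants, when $\mathbb EQ_m$ is replaced by $\mathbb EQ'_m$.

## Appendix A. Proofs for Section 3

There are only finitely many possible samples, which allows two simplifications.

- It suffices to prove the Laplace transform bounds (6) and (7) below for finite $\mathcal F$. The general case is a limit over finite subclasses.
- The events in (2) and (4) do not change when $t$ is increased slightly. So it suffices to prove that they have probability *at least* $1-e^{-t}$, for every $t>0$.

### A.1 From One Variable to Many

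For a positive random variable $A$ on a finite probability space, define its harmonic and geometric means:
$$\mathsf H[A]=\frac1{\mathbb E[1/A]}=\min_{\mathbb ER=1}\mathbb E[R^2A],\qquad \mathsf G[A]=e^{\mathbb E\log A}=\min_{\mathbb E\log R=0}\mathbb E[RA].$$
The minima run over positive $R$. The formulas follow from Cauchy–Schwarz and Jensen, with equality for $R$ proportional to $1/A$. They show that both means are nondecreasing and concave in $A$. On a product space, either mean can be computed one coordinate at a time.

Let $\mathsf M$ be $\mathsf H$ or $\mathsf G$. For random vectors $U,W$ indexed by a finite set $\mathcal F$, write $U\prec_{\mathsf M}W$ if
$$\mathbb E\,e^{\max_f(b_f+U_f)}\le\mathsf M\big[e^{\max_f(b_f+W_f)}\big]\qquad\text{for all }b\in\mathbb R^{\mathcal F}.$$
Adding the same constant to every $b_f$ does not affect this inequality.

**Lemma 7.** *If the pairs $(U^k,W^k)$, $k=1,\dots,n$, are independent and $U^k\prec_{\mathsf M}W^k$ for each $k$, then $\sum_kU^k\prec_{\mathsf M}\sum_kW^k$.*

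*Proof.* By induction it suffices to take $n=2$. With subscripts showing which pair is averaged,
$$\begin{aligned}
\mathbb E_1\mathbb E_2\,e^{\max(b+U^1+U^2)}
&\le\mathbb E_1\mathsf M_2\big[e^{\max(b+U^1+W^2)}\big]\\
&\le\mathsf M_2\big[\mathbb E_1e^{\max(b+U^1+W^2)}\big]
\le\mathsf M_2\mathsf M_1\big[e^{\max(b+W^1+W^2)}\big].
\end{aligned}$$
The first and last steps use the hypothesis with offsets $b+U^1$ and $b+W^2$. The middle step uses the concavity of $\mathsf M_2$. ∎

### A.2 The Sub-Gaussian Inequality

**Lemma 8.** *Let $Y$ be uniform on two points $y,y'$. Let $w_f$, $f\in\mathcal F$, be real functions on these points, and put $d_f=|w_f(y)-w_f(y')|$. Then*
$$\big(w_f(Y)-\log\cosh d_f\big)_f\prec_{\mathsf H}\big(w_f(Y)\big)_f .$$

*Proof.* Absorb $b_f$ into $w_f$, which leaves $d_f$ unchanged. After adding a constant and possibly exchanging the points, we have $\max_fw_f(y)=0$ and $\max_fw_f(y')=-\delta\le0$.

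On $[0,\infty)$ the function $\log\cosh$ is increasing and 1-Lipschitz. Hence, for every $f$,
$$w_f(y)\le\min(0,\,d_f-\delta)\le\log\cosh d_f-\log\cosh\delta .$$
So $\max_f(w_f-\log\cosh d_f)$ is at most $-\log\cosh\delta$ at $y$, and at most $-\delta$ at $y'$.

Put $p=e^{-\delta}\le 1$. The expectation to be bounded is then at most $\frac{p}{1+p^2}+\frac p2$, and the harmonic mean equals $\frac{2p}{1+p}$. Finally,
$$\frac{2p}{1+p}-\frac{p}{1+p^2}-\frac p2=\frac{p(1-p)^3}{2(1+p)(1+p^2)}\ge0.\qquad∎$$

**Proof of Theorem 1.** Write $q(S)=\max_f\sum_{c\in S}f(c)$ and $D=q(S)-\mathbb Eq(S)$. We show that for all real $\lambda$,
$$\mathbb Ee^{\lambda D}\;\mathbb Ee^{-\lambda D}\le\cosh(4\lambda\sigma)^{N/4}.\tag{6}$$

*Step 1: pairing.* Let $S'$ be an independent copy of $S$. The left side of (6) equals $\mathbb Ee^{\lambda q(S)-\lambda q(S')}$.

The sets $S\setminus S'$ and $S'\setminus S$ have the same size $n\le N/2$. Match them by a uniformly random bijection. Let $\Pi$ be the resulting collection of $n$ disjoint *unordered* pairs, and condition on $(S\cap S',\Pi)$.

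The outcomes compatible with this conditioning are the $2^n$ ways of giving one point of each pair to $S$ and the other to $S'$. Each has the same unconditional probability $\binom Nm^{-2}/n!$. So, conditionally, $S$ consists of $S\cap S'$ and one point from each pair, chosen by independent fair coins. The set $S'$ has the same conditional law as $S$.

*Step 2: the coins.* Let $\mathbb E_0$ denote the conditional expectation. Let $\delta_k(f)$ be the difference between the values of $f$ on the $k$th pair. Apply Lemma 8 to $w_f=2\lambda f$ on each pair, and then Lemma 7 with offsets $b_f=2\lambda\sum_{c\in S\cap S'}f(c)$. This gives the second inequality below; the first is Cauchy–Schwarz:
$$\big(\mathbb E_0e^{\lambda q(S)-\lambda q(S')}\big)^2\le\mathbb E_0e^{2\lambda q(S)}\;\mathbb E_0e^{-2\lambda q(S)}\le\max_f\prod_{k=1}^n\cosh\big(2\lambda\delta_k(f)\big).$$

The pairs are disjoint, so
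$$\sum_k\delta_k(f)^2\le2\sum_{c\in\mathcal C}f(c)^2\le2N\sigma^2.$$
The function $s\mapsto\log\cosh\sqrt s$ is increasing and concave, since $\tanh(y)/y$ is positive and decreasing for $y>0$. Apply Jensen's inequality with weight $2/N$ on each number $4\lambda^2\delta_k(f)^2$ and the remaining weight on $0$. This bounds the product by $\cosh(4\lambda\sigma)^{N/2}$. Taking square roots and averaging proves (6).

By Jensen's inequality both factors on the left of (6) are at least $1$. Hence
$$\mathbb Ee^{\pm\lambda D}\le\cosh(4\lambda\sigma)^{N/4}\le e^{2N\sigma^2\lambda^2}.$$
Markov's inequality now bounds both tails by $e^{-\epsilon^2/(8N\sigma^2)}$. This proves (2), which is all that Theorem 4 needs.

*Step 3: from $N$ to $N+2$.* Let $P$ be either tail probability, and put $x=\epsilon/(N\sigma)$ and $s=Nx^2$. Inequality (1) says that $-\log P\ge s/8+x^2/4$. By Markov's inequality and the $\cosh$ bound,
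$$-\log P\ge\frac N4\,\sup_{y\ge0}\,(xy-\log\cosh y).$$
For $x>1$ the supremum is infinite, so assume $x\le1$. The supremum then equals $\int_0^x\operatorname{artanh}z\,dz\ge x^2/2+x^4/12$. Thus $-\log P\ge s/8+sx^2/48$, which suffices when $s\ge12$.

Now let $s\le12$. Comparing the $\lambda^2$ terms in (6) gives $\mathbb ED^2\le2N\sigma^2$. Cantelli's inequality, $P\le\mathbb ED^2/(\mathbb ED^2+\epsilon^2)$ for $\epsilon>0$, then gives
$$-\log P\ge\log(1+s/2)\ge\frac{s+\min(s,2)}8\ge\frac s8+\frac{x^2}4 .$$
The middle inequality holds at $s=0,2,12$, and hence on $[0,12]$ by concavity of the logarithm. The last one uses $N\ge2$ and $x\le1$. ∎

### A.3 The Talagrand-Type Inequality

Let $\phi(\lambda)=e^\lambda-\lambda-1$.

**Lemma 9.** *Let $X$ take finitely many values. Suppose that $\mathbb Ef(X)=0$ and $f\le1$ for all $f\in\mathcal F$. Then for $\lambda>0$ and $\mu=\lambda+2\phi(\lambda)$,*
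$$\big(\lambda f(X)-\phi(\lambda)\,\mathbb Ef(X)^2\big)_f\prec_{\mathsf G}\big(\mu f(X)\big)_f .$$

*Proof.* Write $f$ for $f(X)$. Put $b_f=-\mu\beta_f$ and $Z=\max_f(f-\beta_f)$. After adding a constant to the offsets we may assume $\mathbb EZ=0$. The geometric mean $\mathsf G[e^{\mu Z}]$ is then $1$.

Taking expectations in $Z\ge f-\beta_f$ gives $\beta_f\ge0$ for every $f$. Hence $Z\le1$, and
$$0\le\mathbb E\big[(1-Z)(Z-f+\beta_f)\big]=\beta_f-\mathbb EZ^2+\mathbb E[Zf]\le\beta_f-\tfrac12\mathbb EZ^2+\tfrac12\mathbb Ef^2 .$$
It follows that, for every $f$,
$$b_f+\lambda f-\phi(\lambda)\mathbb Ef^2=\lambda(f-\beta_f)-\phi(\lambda)\big(2\beta_f+\mathbb Ef^2\big)\le\lambda Z-\phi(\lambda)\mathbb EZ^2 .$$
Since $\phi(x)/x^2$ is increasing on $\mathbb R$ and $Z\le1$, we have $e^{\lambda Z}\le1+\lambda Z+\phi(\lambda)Z^2$. Therefore $\mathbb Ee^{\lambda Z-\phi(\lambda)\mathbb EZ^2}\le1$, as required. ∎

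**Proof of Theorem 2.** Apply Lemma 9 to each $X_i$, and then Lemma 7 with $b=0$. For $\lambda>0$ this gives Bousquet's bound
$$\mathbb Ee^{\lambda Q_m}\le\exp\big(\phi(\lambda)m\sigma^2+\mu\,\mathbb EQ_m\big)=\exp\big(\lambda\mathbb EQ_m+v\phi(\lambda)\big).$$

Next, complete the set $\{X_1,\dots,X_m\}$ to an $m$-element set $S$ by adding uniformly chosen new points. The joint law is invariant under permutations of $\mathcal C$. So $S$ is uniform, and given $S$, each $X_i$ is uniform on $S$. Thus
$$\sum_{c\in S}f(c)=\mathbb E\Big[\sum_if(X_i)\,\Big|\,S\Big],$$
and hence $Q'_m\le\mathbb E[Q_m\mid S]$. By Jensen's inequality,
$$\mathbb Ee^{\lambda(Q'_m-\mathbb EQ_m)}\le e^{v\phi(\lambda)}.\tag{7}$$

The first bound in (3) follows from Markov's inequality and the identity $\sup_{\lambda>0}(\lambda\epsilon-v\phi(\lambda))=v\eta(\epsilon/v)$.

For the remaining claims take $\lambda=a/(1+a/3)$ with $a>0$. The power series of $\phi$ gives
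$$\phi(\lambda)\le\frac{\lambda^2}{2(1-\lambda/3)}=\frac{a\lambda}2.$$
With $a=\epsilon/v$ we get $\lambda\epsilon-v\phi(\lambda)\ge\epsilon^2/(2v+2\epsilon/3)$, which is the second bound in (3). With $a=\sqrt{2t/v}$ we get $(t+v\phi(\lambda))/\lambda\le\sqrt{2vt}+t/3$, so (7) and Markov's inequality give (4). ∎

## Appendix B. Proofs for Section 4

Write $\Delta f=Ef-\hat E_mf$. For $r\ge r_m^*$ define
$$\mathcal G_r=\Big\{\frac{r\,f}{\max(r,Ef^2)}:f\in\mathcal F^*\Big\},\qquad V_r=\sup_{g\in\mathcal G_r}\Delta g .$$
Every $g\in\mathcal G_r$ satisfies $|g|\le1$ and $Eg^2\le r$. So Section 3 applies to the class $\{(Eg-g)/2:g\in\mathcal G_r\}$, with
$$Q'_m=mV_r/2,\qquad\sigma^2\le r/4.\tag{8}$$

**Lemma 10.** *Let Assumptions 3 hold.*

*(a) If (5) holds, then $B\,\mathbb EV_r\le2\sqrt{rr_m^*}$. The same is true if both (5) and $V_r$ are taken with replacement.*

*(b) If $BV_r<r$, then every $f\in\mathcal F^*$ with $\hat E_mf\le0$ satisfies $Ef\le\Delta f<r/B$.*

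*Proof.* (a) Let $\omega(s)=\sup\{\Delta f:f\in\mathcal F^*,\,Ef^2\le s\}$. This is nonnegative because $0\in\mathcal F^*$. For each $f\in\mathcal F^*$,
$$\frac{\Delta f}{\max(r,Ef^2)}=\int_{\max(r,Ef^2)}^\infty\frac{\Delta f}{s^2}\,ds\le\int_r^\infty\frac{\omega(s)}{s^2}\,ds .$$
For $s\ge r_m^*$, the sub-root property gives $B\,\mathbb E\omega(s)\le\psi_m(s)\le\sqrt{sr_m^*}$. Hence
$$B\,\mathbb EV_r\le r\sqrt{r_m^*}\int_r^\infty s^{-3/2}\,ds=2\sqrt{rr_m^*}.$$
The sampling scheme played no role in this argument.

(b) Since $\hat E_mf\le0$, we have $Ef^2\le B\,Ef\le B\Delta f$. Therefore
$$B\Delta f\le\frac{BV_r}r\max(r,Ef^2)<\max(r,B\Delta f),$$
which forces $B\Delta f<r$. ∎

Part (b) applies to $\hat f=\ell_{\hat h_m}-\ell_{h_N^*}$, for which $E\hat f=L_N(\hat h_m)-L_N(h_N^*)$. In each theorem it therefore remains to show that $BV_r<r$ with probability greater than $1-e^{-t}$, where $r/B$ is the claimed bound.

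**Proof of Theorem 4.** Take $r=9r_m^*+16B^2tN/m^2$. By (2), (8) and Lemma 10(a), with probability greater than $1-e^{-t}$,
$$BV_r\le\sqrt r\,\Big(2\sqrt{r_m^*}+\frac{B\sqrt{8Nt}}m\Big)\le\sqrt r\,\sqrt{8r_m^*+\frac{16B^2tN}{m^2}}<r.\qquad∎$$

**Proof of Theorem 5.** Take $r=33r_m^*+4B^2t/m+16Bt/(3m)$. Let $\bar V$ be the expectation of the with-replacement version of $V_r$, so that $\mathbb EQ_m=m\bar V/2$. By (4) and (8), with probability greater than $1-e^{-t}$,
$$V_r\le\bar V+\sqrt{\frac{2tr}m+\frac{8t\bar V}m}+\frac{2t}{3m}\le2\bar V+\sqrt{\frac{2tr}m}+\frac{8t}{3m}.$$
Lemma 10(a) gives $2B\bar V\le4\sqrt{rr_m^*}$. Using $a\sqrt r\le r/4+a^2$ twice, we obtain
$$BV_r\le\frac r2+16r_m^*+\frac{2B^2t}m+\frac{8Bt}{3m}<r.\qquad∎$$

**Proof of Corollary 6.** The test set is itself a uniform sample without replacement. By the preceding proofs and a union bound, the conclusion of Lemma 10(b) holds for both samples with probability greater than $1-2e^{-t}$. The two values of $r/B$ are $\rho_m$ and $\rho_u$. We work on this event.

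The identity $NEf=m\hat E_mf+uE_uf$ gives
$$L_u(\hat h_m)-L_u(h_N^*)=E_u\hat f=\hat E_m\hat f+\frac Nu\Delta\hat f\le\frac Nu\rho_m .$$
Every $f\in\mathcal F^*$ has $Ef\ge0$. So each $f\in\mathcal F^*$ with $E_uf\le0$ satisfies $-E_uf\le Ef-E_uf\le\rho_u$. This means that
$$L_u(h_N^*)-\inf_{h\in\mathcal H}L_u(h)\le\rho_u.$$
Adding the two bounds proves the corollary. ∎
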